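\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{remark}{Remark}

\title{A Simpler Proof of Lossless One-Bit Quantization\\ for Random Features Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Storing one bit per weight makes a network much cheaper to run, and one would like to know when this costs no accuracy. Akhtiamov, Ghane and Hassibi found that it costs none for deep Random Features models trained by mirror descent. Their argument combines two universality theorems, a Gaussian equivalence principle and a Gaussian comparison at every layer. We give a direct proof. The network is nearly linear at the given scaling, and a single one-layer lemma then shows that its test error is a product with one factor per layer. The formula has three scalar unknowns at any depth and is the same for Gaussian and one-bit weights. The proof allows non-separable mirrors and layers narrower than the sample size. It also identifies the leading term for gradient descent from zero, where the error itself tends to zero.
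\end{abstract}

\section{Introduction}

Most of the memory of a large network is spent on hidden weights. Keeping only their signs is an extreme way to reduce this cost, and it can work well in practice \citep{bitnet}. The Random Features model \citep{RR}, in which the hidden weights are random and only the last layer is trained, is a setting where the effect on accuracy can be computed.

The main theorem of Akhtiamov, Ghane and Hassibi \citep[Theorem 2]{AGH} says that the test error of this model, trained by mirror descent, approaches a deterministic value specified by scalar equations, and that this value is the same for Gaussian weights and for their signs. This paper gives a simpler proof, with two contributions.

\begin{enumerate}
\item \textbf{Reduction to one layer.} We use no Gaussian equivalence principle, quote no universality theorem for estimators, and never replace the data by Gaussians. Signs are compared with Gaussians by an elementary replacement argument, and Gaussian comparison is used in one place.
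\item \textbf{A product formula for the test error.} The data enter through one scalar equation and the mirror through two. Each intermediate layer of width $d_\ell$ multiplies the error by $(1-n/d_\ell)_+$, where $n$ is the sample size. This takes the place of the system in $2L$ unknowns used in \citep{AGH} at depth $L$.
\end{enumerate}

Section~\ref{sec:prelim} describes the model and the results we quote, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:results} states the theorem and Section~\ref{sec:approach} explains the method. The appendices contain the complete proof.

\section{Preliminaries}\label{sec:prelim}

The constants $c,C>0$ do not depend on the dimension and may change from line to line. Norms are Euclidean or operator norms unless marked, and $\oP(1)$ refers to these norms. ``With high probability'' (w.h.p.) means with probability tending to one. For an $a\times b$ matrix, $\smin$ is the least of its $\min(a,b)$ singular values.

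\subsection{Lipschitz Concentration Property}

\begin{definition}
A random vector $x$ has the Lipschitz Concentration Property (LCP) with parameter $\sigma$ if $\PP(|h(x)-\E h(x)|\ge t)\le2e^{-t^2/2\sigma^2}$ for all $1$-Lipschitz $h$ and all $t>0$.
\end{definition}

\subsection{Problem Setting}\label{sec:setting}

We work in the setting of \citep[Section 2.2]{AGH}.
\begin{itemize}
\item \textbf{Data.} The rows $x_1,\dots,x_n$ of $X$ are independent copies of a centered vector $x\in\R^d$ that has the LCP with $\sigma^2=O(1/d)$. Its covariance $\Sigma$ therefore has norm $O(1/d)$. We keep the standing condition of \citep{AGH} that $\Sigma$ has bounded condition number.
\item \textbf{Architecture.} Put $d_0=d$, $x^{(0)}=x$ and $x^{(\ell)}=\phi(W_\ell x^{(\ell-1)})\in\R^{d_\ell}$ for $\ell=1,\dots,L$. The activation $\phi$ is odd, with bounded first and third derivatives. We write $p=d_L$, and $\Phi\in\R^{n\times p}$ for the matrix with rows $x_i^{(L)}$.
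\item \textbf{Quantization.} The entries of $W_\ell$ are i.i.d. They are $\N(0,1/d_{\ell-1})$ at full precision. Quantization replaces $W_\ell$ by $\sign(W_\ell)/\sqrt{d_{\ell-1}}$, whose entries are uniform on $\{\pm d_{\ell-1}^{-1/2}\}$.
\item \textbf{Ground truth and test error.} The label of $x$ is $a_*^Tx^{(L)}$, with $a_*\sim\N(0,I/p)$. The data, the weight matrices and $a_*$ are independent. A trained last layer $\hat a$ has test error $R=\E_x\big((\hat a-a_*)^Tx^{(L)}\big)^2$.
\item \textbf{Scaling.} The depth $L$ is fixed, $n,d_0,\dots,d_L$ tend to infinity with bounded ratios, and $p/n\ge1+c$.
\end{itemize}

\subsection{Stochastic Mirror Descent and Implicit Regularization}

Let $D_\psi(a,a_0)=\psi(a)-\psi(a_0)-\nabla\psi(a_0)^T(a-a_0)$. Mirror descent with mirror $\psi$, started at a deterministic $a_0$, selects the interpolator
\[
\hat a=\argmin\{D_\psi(a,a_0):\Phi a=\Phi a_*\},
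\]
whichever loss is used \citep{ALH}. As in \citep{AGH}, this is what we mean by the trained last layer. Of the conditions on the mirror imposed there, we need only the following.

\begin{assumptions}\label{ass}
(i) $\psi:\R^p\to\R$ is differentiable and $M$-strongly convex for a constant $M>0$. (ii) $\psi(0)-\min\psi=O(d)$, and $\|\nabla\psi(\hat a)\|=O(\sqrt d)$ w.h.p.
\end{assumptions}

The first part of (ii) is written $\psi(0)=O(d)$ in \citep{AGH}; it has content only once the additive constant in $\psi$ is fixed.

\subsection{Gaussian Comparison and Smallest Singular Values}

We quote two general theorems. The first is the Convex Gaussian Min-Max Theorem (CGMT), with the maximizing variable in a ball of radius $B$.

\begin{theorem}[\citep{Gordon,TOH}]\label{thm:cgmt}
Let $G\in\R^{n\times p}$, $g\in\R^p$ and $h\in\R^n$ have independent $\N(0,1/n)$ entries. Let $\varphi:\R^p\to\R$ be convex, and take minima over a closed ball. For $B,\eta>0$ and $t\in\R$,
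\[
\PP\Big(\big|\min_e\{\varphi(e)+B\|Ge\|\}-t\big|>\eta\Big)\le2\,\PP\Big(\big|\min_e\{\varphi(e)+B(\|h\|\|e\|-g^Te)_+\}-t\big|\ge\eta\Big).
\]
\end{theorem}

The second is the Bai--Yin law for matrices with independent rows.

\begin{theorem}[\citep{CT,Yaskov}]\label{thm:smin}
Let $y\in\R^k$ be centered with covariance $I$, and suppose $\Var(y^TSy)\le C\Tr S$ whenever $0\preceq S\preceq I$. If $Z$ has $N$ independent rows distributed as $y$, and $k/N\to\gamma\in(0,1)$, then $\smin(Z)/\sqrt N\to1-\sqrt\gamma$ in probability.
\end{theorem}

Here \citep[Theorem 1.5]{CT} gives $\liminf\E\smin(Z)^2/N\ge(1-\sqrt\gamma)^2$; its tail conditions follow from the variance bound by Chebyshev's inequality. The Marchenko--Pastur law \citep[Theorem 2.1]{Yaskov} gives the matching upper bound in probability. The two combine because $\smin(Z)^2/N$ is bounded in $L^2$.

\section{Related Works}\label{sec:related}

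The theorem reproved here is due to Akhtiamov, Ghane and Hassibi \citep{AGH}, and we know of no other proof. Their argument builds on universality for mirror descent \citep{GAH}, universality of the CGMT \citep{HS}, and Gaussian equivalence, which was established for one hidden layer in \citep{HL} and in various forms for deep models in \citep{BPH,SCDL}. They use a Taylor expansion of $\phi$ to compare covariances. We apply that expansion to the features themselves.

Each factor in our formula has a precedent. The product $\prod_\ell(1-n/d_\ell)$ occurs in the replica computation of Zavatone-Veth, Tong and Pehlevan \citep{ZTP} for deep linear models with Gaussian weights and isotropic Gaussian data. The factor for the data is familiar from ridgeless regression \citep{HMRT} and from random projections \citep{DLLM}, and we derive it by the usual leave-one-out method. The two equations for the mirror are of the type known for convex estimators under Gaussian design \citep{TAH,CM}.

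Our comparison of signs with Gaussians is a form of Lindeberg's method \citep{Chatterjee}. The idea of leaving a few rows non-Gaussian, to accommodate large coordinates of the optimizer, comes from Oymak and Tropp \citep{OT}. Han and Shen \citep{HS} instead work with sup-norm bounds on the optimizer. Reading a statistic of the optimizer from a perturbed optimal value is standard \citep{HL,GAH}. So are exact penalties, which were recently applied to interpolators in \citep{KRDM}.

\section{Main Results}\label{sec:results}

Call a deterministic number $r$, which may depend on $d$, an \emph{admissible scale} if
\[
r\ge2+\|a_0\|\qquad\text{and}\qquad\|\nabla\psi(\hat a)-\nabla\psi(a_0)\|\le Mr\quad\text{w.h.p.}
\]
Let $g\sim\N(0,I_p/n)$ be independent of $a_*$, and define
\begin{equation}\label{eq:f}
f(e)=\frac{D_\psi(a_*+re,a_0)}{Mr^2},\qquad
Y=\argmin_e\Big\{f(e)+\frac{\beta}{2\alpha}\|e-\alpha g\|^2\Big\},\qquad
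B_0=\frac{2}{\sqrt{p/n}-1}.
\end{equation}
The mirror enters through the following system in $\alpha>0$ and $\beta\in[0,B_0]$:
\begin{equation}\label{eq:system}
\E\|Y\|^2=\alpha^2,\qquad \E\,g^TY\le\alpha,\ \text{ with equality if }\beta<B_0.
\end{equation}
The data enter through the root $\kappa>0$ of $\Tr\Sigma(\Sigma+\kappa I)^{-1}=n$ if $n<d$. We set $\kappa=0$ if $n\ge d$.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting}, suppose that Assumptions~\ref{ass}(i) holds and that $r$ is admissible. Then \eqref{eq:system} has a solution, and every solution has $\alpha=O(1)$. For any solution, and for both Gaussian and one-bit weights,
\begin{equation}\label{eq:main}
R=\tau+\oP(r^2/d),\qquad
\tau=\phi'(0)^{2L}\,\frac{r^2\alpha^2}{d}\;n\kappa\prod_{\ell=1}^{L-1}\Big(1-\frac n{d_\ell}\Big)_+ .
\end{equation}
If Assumptions~\ref{ass}(ii) also holds, then $r=C\sqrt d$ is admissible, and so $R-\tau\to0$ in probability. In particular, the test error is asymptotically independent of the realization of the weights and is unchanged by one-bit quantization.
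\end{theorem}

\begin{remark}
The last two sentences are \citep[Theorem 2]{AGH}, with the scalar system above defining $\tau$. As in that paper, the equations involve the finite-dimensional $\Sigma$, $\psi$ and $a_0$, which are not assumed to converge, so convergence to $\tau$ means $R-\tau\to0$. We do not match our system term by term with the one printed there, whose gradient descent version has a free index and is singular at $d_L=d_{L-1}$. Any deterministic approximation of $R$ must agree with \eqref{eq:main} asymptotically.
\end{remark}

\begin{remark}\label{rem:sgd}
For gradient descent, $\psi=\frac12\|\cdot\|^2$, we have $\|\hat a-a_0\|\le\|a_*-a_0\|$, so $r=2+\|a_0\|$ is admissible. Here $Y=(1-t)(a_0-a_*)/r+t\alpha g$ with $t=\beta/(\alpha+\beta)$. System \eqref{eq:system} is solved by
\[
t=n/p,\qquad r^2\alpha^2=(1-n/p)(1+\|a_0\|^2),\qquad\beta=\alpha t/(1-t)<B_0.
\]
If $\Sigma=I/d$ then $n\kappa=(1-n/d)_+$. For $a_0=0$ the theorem then reads
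\[
d\,R=\phi'(0)^{2L}\prod_{\ell=0}^{L}\Big(1-\frac n{d_\ell}\Big)_++\oP(1).
\]
In this example $R$ and $\tau$ both tend to zero. It is the finer error term in \eqref{eq:main} that shows quantization to be lossless at leading order.
\end{remark}

\section{Our approach and contributions}\label{sec:approach}

The preactivations have size $d^{-1/2}$, so $\Phi$ is close to a multiple of $XW_1^T\cdots W_L^T$. Consider one layer $W\in\R^{p\times m}$ of this linear network, and let $V\subset\R^m$ be the span of the training inputs to that layer. Interpolation says that the error vector $e=(\hat a-a_*)/r$ satisfies $W^Te\perp V$. Thus $e$ depends only on the restriction of $W$ to $V$. If $W$ is Gaussian, its restriction to $V^\perp$ is independent of $e$, and so $W^Te$ is an isotropic vector in $V^\perp$. The test error therefore factors into $\|e\|^2$ and the mean squared distance from a fresh input to $V$.

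The CGMT gives the first factor. The second is itself a test error, that of gradient descent on a network with one layer fewer. Hence the same one-layer statement computes it, and no nested min-max problem arises.

For one-bit weights we split the entries of $W$ into a fixed number $T$ of classes, each of operator norm $O(T^{-1/2})$. Up to an error $O(T^{-3/2})$, a class affects the optimal value only through two vectors that are linear in its entries. Lindeberg's argument applies to these vectors directly, with no need for the mirror to be smooth or separable.

This proves the theorem when every layer is wider than $n$ by a constant factor. The argument of \citep{AGH} relies on $\smin(\Phi)\ge c$, which fails by Lemma~\ref{lem:lin} below once a layer is narrower than $n$. We treat the remaining widths in Appendices~\ref{app:narrow} and~\ref{app:critical}.

\section{Conclusion and Future Works}

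At the scaling of \citep{AGH}, lossless quantization reduces to a statement about one linear layer, and the activation matters only through $\phi'(0)$. It would be interesting to know whether a similar reduction exists when the preactivations have size one, or when the activation is not odd.

\appendix

\section{Scheme of the proof of Theorem~\ref{thm:main}}\label{app:scheme}

Appendix~\ref{app:lin} linearizes the network and treats the data. Appendix~\ref{app:swap} replaces signs by Gaussians, Appendix~\ref{app:layer} analyzes one layer, and Appendix~\ref{app:proof} assembles the theorem.

By passing to subsequences, we assume that all ratios of dimensions converge, and that $d\|\Sigma\|$ converges. Lemmas~\ref{lem:swap} and~\ref{lem:factor} hold for arbitrary deterministic sequences of parameters, so we may apply them conditionally on parameters independent of $W$.

We use the following textbook facts; see \citep[Chapters 5--7]{BLM} and \citep[Chapter 4]{Vershynin}.
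\begin{itemize}
\item The bound $\PP(|F-\E F|>t)\le2e^{-ct^2/K^2}$ holds if $F$ is a $K$-Lipschitz function of standard Gaussians. It also holds if $F$ is a function of independent uniform signs and, at every point, the squared changes under single flips sum to at most $K^2$.
\item Two subsets of $\{\pm1\}^N$ of equal measure at Hamming distance more than $t$ have measure at most $e^{-t^2/2N}$.
\item The unit sphere of $\R^k$ has an $\varepsilon$-net of size at most $(1+2/\varepsilon)^k$. An $a\times b$ matrix of independent signs and standard Gaussians has norm at most $C(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$. In particular $\|W_\ell\|\le C$ w.h.p.
\end{itemize}

Two elementary estimates recur. Let $w,w'\in\R^m$ have jointly independent entries, each a uniform sign or a standard Gaussian. Expanding the squares gives
\begin{equation}\label{eq:quad}
\E(w^TSw-\Tr S)^2\le2\|S\|_F^2,\qquad\E(w^TSw')^2=\|S\|_F^2.
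\end{equation}
Next, let $\varphi$ be $1$-strongly convex on a convex set with minimizer $e_0$, and let $q$ be $K$-Lipschitz. Since $\varphi(e)\ge\varphi(e_0)+\frac12\|e-e_0\|^2$,
\begin{equation}\label{eq:pert}
\big|\min(\varphi+sq)-\min\varphi-s\,q(e_0)\big|\le K^2s^2/2.
\end{equation}

Finally, put $\hat e=(\hat a-a_*)/r$ and $b=(a_0-a_*)/r$. The function $f$ in \eqref{eq:f} is $1$-strongly convex with minimum value $0$ at $b$, and $\hat e$ minimizes it on $\ker\Phi$. We have $\E\|b\|^2\le1$, and $\|b\|\le1$ w.h.p. Admissibility and strong convexity therefore give, w.h.p.,
\begin{equation}\label{eq:apriori}
\|\nabla f(\hat e)\|\le1,\qquad\|\hat e\|\le2,\qquad f(\hat e)\le1/2.
\end{equation}

\section{Linearization and the Data}\label{app:lin}

Let $N_\ell=W_\ell\cdots W_1$, with $N_0=I$, and let $S_\ell=d\,N_\ell\Sigma N_\ell^T$. Both have bounded norm w.h.p.

\begin{lemma}\label{lem:lin}
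We have $\|\Phi-\phi'(0)^LXN_L^T\|=O_{\PP}(d^{-1/2})$ and $dR/r^2=\phi'(0)^{2L}\,\hat e^TS_L\hat e+\oP(1)$.
\end{lemma}

\begin{proof}
Fix weights of bounded norm and put $z_\ell=N_\ell x$. Since $\phi$ is Lipschitz and $|\phi(t)-\phi'(0)t|\le C|t|^3$,
\[
\|x^{(\ell)}-\phi'(0)^\ell z_\ell\|\le C\|x^{(\ell-1)}-\phi'(0)^{\ell-1}z_{\ell-1}\|+C\|z_\ell\|_6^3.
\]
By the LCP, each coordinate of $z_\ell$ has sixth moment $O(d^{-3})$. Hence $\E_x\|x^{(L)}-\phi'(0)^Lz_L\|^2=O(d^{-2})$. Summing over the samples gives the first claim, even in Frobenius norm. The triangle inequality in $L^2(x)$ and $\|\hat e\|\le2$ give the second.
\end{proof}

For $S\succeq0$, the LCP shows that $\|S^{1/2}x\|$ deviates from its root mean square $(\Tr S\Sigma)^{1/2}$ by a subgaussian amount with parameter $C\sqrt{\|S\|/d}$. Consequently, if $\Sigma\succeq cI/d$, any projection of $x$ satisfies the variance condition of Theorem~\ref{thm:smin} after whitening. Also, splitting the symmetric part of a matrix into its positive and negative parts,
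\begin{equation}\label{eq:lcp}
\PP\big(|x^TSx-\Tr S\Sigma|>d^{-1/3}\big)\le Ce^{-cd^{1/3}}\qquad\text{whenever }\|S\|\le1.
\end{equation}
The definition of $\kappa$ gives $n\kappa\le\|\Sigma\|(d-n)_+$.

\begin{lemma}\label{lem:data}
Suppose $\lim n/d<1$ and $\Sigma\succeq cI/d$, and let $\Pi$ be the orthogonal projection onto $\ker X$. Then $\smin(X)\ge cn^{-3/8}$ w.h.p., and $\Tr\Pi\Sigma=n\kappa+\oP(1)$.
\end{lemma}

\begin{proof}
For a set $K$ of samples, let $\Pi_K$ project onto the orthogonal complement of the samples outside $K$. Its rank is at least $d-n$, so $\Tr\Pi_K\Sigma\ge c$. Split the samples into $O(n^{3/4})$ groups of size at most $n^{1/4}$. W.h.p., in every group $K$, the Gram matrix $(x_i^T\Pi_Kx_j)_{i,j\in K}$ has diagonal entries at least $c$, by \eqref{eq:lcp}. Its other entries are at most $d^{-1/3}$ in absolute value, by the LCP for $x_i$ given the other samples. It is therefore diagonally dominant, and
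\[
\|X^T\lambda\|^2\ge\|\Pi_KX^T\lambda\|^2\ge c\|\lambda_K\|^2\qquad\text{for all }\lambda\in\R^n.
\]
Summing over the groups proves the first claim.

Write $\Pi_i=\Pi_{\{i\}}$. Then $I-\Pi=\sum_ix_ix_i^T\Pi_i/(x_i^T\Pi_ix_i)$, since both sides fix every sample and vanish on $\ker X$. Let $S=\kappa(\Sigma+\kappa I)^{-1}$. As $\Pi_i-\Pi$ has rank one, \eqref{eq:lcp} gives
\[
\Tr S(I-\Pi)=\sum_i\frac{x_i^T\Pi_iSx_i}{x_i^T\Pi_ix_i}=n\,\frac{\Tr\Pi S\Sigma}{\Tr\Pi\Sigma}+\oP(n).
\]
Now $S\Sigma=\kappa(I-S)$ and $\Tr S=d-n=\Tr\Pi$, so $\Tr\Pi S\Sigma=\kappa\Tr S(I-\Pi)$. Moreover $S\succeq cI$, because $S$ has trace at least $cd$ and bounded condition number. Dividing by $\Tr S(I-\Pi)\ge cn$ proves the second claim.
\end{proof}

\section{Replacing Signs by Gaussians}\label{app:swap}

Call a random $p\times m$ matrix \emph{mixed} if its entries are independent and each is either $\N(0,1/m)$ or uniform on $\{\pm m^{-1/2}\}$. Here $m$ is proportional to $p$.

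\begin{lemma}\label{lem:swap}
Let $f:\R^p\to\R$ be any convex function, let $q\le C\|\cdot\|$ be a seminorm on $\R^m$, and let $\rho=O(1)$. Put $F(W)=\min_{\|e\|\le\rho}\{f(e)+q(W^Te)\}$. For every mixed $W$ and fixed $\eta>0$:
\begin{enumerate}
\item[(a)] $\PP(|F(W)-\E F(W)|>\eta)\le4e^{-c(\eta)m}$;
\item[(b)] some mixed $W'$, Gaussian outside a deterministic set of at most $C(\eta)$ rows, satisfies $|\E F(W)-\E F(W')|\le\eta+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $q(u)=\max_{v\in\mathcal K}u^Tv$, with $\mathcal K$ compact, convex, symmetric and of bounded radius. For $z=(e,v)$ and $h\in\R^{p+m}$, define
\[
H(W,h)=\min_{\|e\|\le\rho}\max_{v\in\mathcal K}\Big\{f(e)+e^TWv+\frac\mu2\big(\|e\|^2-\|v\|^2\big)+h^Tz\Big\}.
\]
Fix $\mu>0$ so small that $|H(W,0)-F(W)|\le\eta/4$ for all $W$. Constants below may depend on $\mu$. The problem is strongly convex-concave, so its saddle point $z(W,h)$ is unique and is $C$-Lipschitz in $h$ and in $W$, for the operator norm. By the envelope theorem, $\nabla_WH=ev^T$ and $\nabla_hH=z$.

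\smallskip\noindent\textbf{Step 1: concentration.} In this step we also allow entries of $W$ to be identically zero. As a function of the standardized Gaussian entries, $H$ is $C/\sqrt m$-Lipschitz. While a sign $W_{jk}$ is moved to its negative, $z$ moves by at most $C/\sqrt m$. So $H$ changes by at most
\[
Cm^{-1/2}\big(|e_j|+m^{-1/2}\big)\big(|v_k|+m^{-1/2}\big),
\]
and the squares of these bounds sum to $O(1/m)$. Apply Gaussian concentration given the signs, and then concentration in the signs to the Gaussian average. This gives $\PP(|H-\E H|>t)\le4e^{-cmt^2}$, which proves (a).

For a unit vector $w$ we have $H(W,tw)-H(W,0)=t\,w^Tz(W,0)+O(t^2)$. Taking $t$ small and using a union bound over coordinate vectors, we find that $(e,v)=z(W,0)$ satisfies
\begin{equation}\label{eq:deloc}
\E\|e-\E e\|_\infty\to0,\qquad\E\|v\|_\infty\to0.
\end{equation}
Here $\E v=0$ because $z(-W,0)=(e,-v)$.

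\smallskip\noindent\textbf{Step 2: a small matrix acts through two vectors.} Let $(e,v)=z(W,0)$, and for a matrix $\Delta$ put $h_\Delta=(\Delta v,\Delta^Te)$. The function
\[
t\mapsto H\big(W+t\Delta,(1-t)h_\Delta\big)+t\,e^T\Delta v
\]
has derivative $(e_t-e)^T\Delta(v_t-v)$, where $(e_t,v_t)$ is the saddle point at time $t$. That point is within $C\|\Delta\|$ of $(e,v)$. Integrating over $[0,1]$,
\begin{equation}\label{eq:cubic}
\big|H(W+\Delta,0)+e^T\Delta v-H(W,h_\Delta)\big|\le C\|\Delta\|^3.
\end{equation}

\smallskip\noindent\textbf{Step 3: replacement.} Fix an integer $T$, split the entries $(j,k)$ into $T$ classes according to $j-k \bmod T$, and treat the classes in turn. Write the current matrix as $W_0+\Delta$, where $\Delta$ holds the entries of the current class. Let $(e,v)=z(W_0,0)$, which is independent of $\Delta$. The set $J=\{j:|\E e_j|>T^{-3}\}$ has at most $\rho^2T^6$ elements. Form $\Delta'$ by replacing the entries of the class outside the rows $J$ by fresh Gaussians.

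Up to permutations of rows and columns, $\Delta$ and $\Delta'$ are block diagonal with $T$ blocks of size about $p/T\times m/T$. Hence $\E\|\Delta\|^3+\E\|\Delta'\|^3\le CT^{-3/2}+o(1)$. Since $e^T\Delta v$ and $e^T\Delta'v$ have mean zero, \eqref{eq:cubic} leaves us to compare $\E H(W_0,h_\Delta)$ with $\E H(W_0,h_{\Delta'})$.

Condition on $W_0$, and let $\tilde H(h)=\E_\xi H(W_0,h+\xi/(T\sqrt m))$ with $\xi$ standard Gaussian. As $\nabla_hH$ is $C$-Lipschitz, $|\tilde H-H(W_0,\cdot)|\le CT^{-2}$. The third derivatives of $\tilde H$ along unit vectors are at most $CT\sqrt m$: put two derivatives on $H$ and one on the Gaussian density. In $h_\Delta$, the entry $\Delta_{jk}$ multiplies a vector of norm $(e_j^2+v_k^2)^{1/2}$. Exchange the entries one at a time and expand to second order. The first two moments match, so
\[
|\E\tilde H(h_\Delta)-\E\tilde H(h_{\Delta'})|\le\frac{CT}{m}\sum_{j\notin J}\sum_k\big(|e_j|^3+|v_k|^3\big)\le CT\Big(\max_{j\notin J}|e_j|+\|v\|_\infty\Big).
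\]
By \eqref{eq:deloc}, the right side has mean at most $CT^{-2}+o(1)$.

All $T$ stages together therefore change $\E H(\cdot,0)$ by at most $CT^{-1/2}+o(1)$, and they leave at most $\rho^2T^7$ non-Gaussian rows. Taking $T$ large proves (b).
\end{proof}

\section{One Layer}\label{app:layer}

Let $Q\in\R^{m\times n}$ have orthonormal columns, and put $A=\sqrt{m/n}\,Q^TW^T\in\R^{n\times p}$. For $1$-strongly convex $f$ and bounded $B,\rho$, define
\begin{equation}\label{eq:pen}
e_W=\argmin_{\|e\|\le\rho}\{f(e)+B\|Ae\|\},\qquad
e_g=\argmin_{\|e\|\le\rho}\mathcal A(e),\quad\mathcal A(e)=f(e)+B(\|e\|-g^Te)_+.
\end{equation}

\subsection{Factorization of the error}

\begin{lemma}\label{lem:factor}
Let $f$, $Q$ and $\Gamma\succeq0$ be deterministic, with $\|\Gamma\|=O(1)$ and $\Gamma Q=0$. Put $\theta=\Tr\Gamma/m$. For every mixed $W$,
\[
\|\Gamma^{1/2}W^Te_W\|=\sqrt\theta\;\E\|e_g\|+\oP(1).
\]
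\end{lemma}

\begin{proof}
For fixed $s\in[0,1]$, let $F_s(W)=\min_{\|e\|\le\rho}\{f(e)+B\|Ae\|+s\|\Gamma^{1/2}W^Te\|\}$. We claim that
\begin{equation}\label{eq:Fs}
F_s(W)=\E\mathcal A(e_g)+s\sqrt\theta\;\E\|e_g\|+O(s^2)+\oP(1).
\end{equation}
The lemma follows by subtracting the case $s=0$, applying \eqref{eq:pert}, and letting $s\to0$. By Lemma~\ref{lem:swap}, it suffices to prove \eqref{eq:Fs} when $W$ is Gaussian outside a set $J$ of boundedly many rows, with a constant in $O(s^2)$ that does not depend on $|J|$.

The vector $e_W$ is a function of $WQ$. Since $\Gamma Q=0$, the Gaussian matrix $W_{J^c}\Gamma^{1/2}$ is independent of $(W_J,WQ)$. Given that pair, $\Gamma^{1/2}W^Te_W$ has the law of
\[
\Gamma^{1/2}\big(W_J^T(e_W)_J+\|(e_W)_{J^c}\|\,\xi\big),\qquad\xi\sim\N(0,I/m).
\]
By \eqref{eq:quad}, the images under $\Gamma^{1/2}$ of $\xi$ and the rows of $W_J$ have Gram matrix $\theta I+\oP(1)$. So $\|\Gamma^{1/2}W^Te_W\|=\sqrt\theta\|e_W\|+\oP(1)$. Applying \eqref{eq:pert} twice,
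\[
F_s(W)=\min_{\|e\|\le\rho}\{f(e)+s\sqrt\theta\|e\|+B\|Ae\|\}+O(s^2)+\oP(1).
\]

The columns $A_{J^c}$ have i.i.d.\ $\N(0,1/n)$ entries, and $A_J^TA_J=I+\oP(1)$ by \eqref{eq:quad}. Let $G_J$ be an independent $n\times|J|$ matrix with $\N(0,1/n)$ entries. Both $A_J$ and $G_J$ are within $\oP(1)$ of isometries, so $OA_J=G_J+\oP(1)$ for an orthogonal matrix $O$ depending only on them. Then $G=[G_J,\,OA_{J^c}]$ has i.i.d.\ Gaussian entries, and $\|Ae\|=\|Ge\|+\oP(1)$ uniformly on the ball.

Now apply Theorem~\ref{thm:cgmt}. In it $\|h\|=1+\oP(1)$, and the auxiliary minimum is $B\rho$-Lipschitz in $g$, so it concentrates. Hence the last minimum equals $\E\min_{\|e\|\le\rho}\{\mathcal A(e)+s\sqrt\theta\|e\|\}+\oP(1)$. One more use of \eqref{eq:pert} gives \eqref{eq:Fs}.
\end{proof}

\subsection{The scalar equations}

From now on $f$ is the function in \eqref{eq:f}.

\begin{lemma}\label{lem:scalar}
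System \eqref{eq:system} has a solution, and every solution has $\alpha=O(1)$. With $B=B_0$ and $\rho=\alpha+2$, we have $\E_g\|e_g\|=\alpha+\oP(1)$.
\end{lemma}

\begin{proof}
The vector $Y$ minimizes $f(e)-\beta g^Te+\frac\beta{2\alpha}\|e\|^2$. Without the last term the minimizer lies within $\beta\|g\|$ of $b$, and that term can only decrease its norm. So $\|Y\|\le\|b\|+B_0\|g\|$, and $\E\|Y\|^2\le\alpha_+^2$ with $\alpha_+=1+B_0\sqrt{p/n}$.

Next, $Y+a_*/r$ is the image of $a_*/r+\alpha g$ under a deterministic proximal map, which is $1$-Lipschitz. Thus $Y$ is the error of an estimator of a Gaussian vector observed in Gaussian noise. Comparison with the conditional mean gives
\[
\E\|Y\|^2\ge\frac{\alpha^2}{r^2\alpha^2+n/p}.
\]
The right side increases with $\alpha$ and equals $\alpha^2$ at $\alpha_-=\sqrt{1-n/p}\,/r$. Every solution therefore has $\alpha\in[\alpha_-,\alpha_+]$. Moreover, the continuous map
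\[
(\alpha,\beta)\mapsto\big((\E\|Y\|^2)^{1/2},\ \beta+\alpha-\E g^TY\text{ truncated to }[0,B_0]\big)
\]
preserves $[\alpha_-,\alpha_+]\times[0,B_0]$, and so has a fixed point by Brouwer's theorem. There $\beta\ne0$, since $\beta=0$ gives $Y=b$ and $\E g^TY=0<\alpha$. The fixed point thus solves \eqref{eq:system}.

Fix a solution. As $1/r\le C\alpha$, the vector $Y/\alpha$ is a $C/\sqrt n$-Lipschitz function of the standard Gaussians that generate $(a_*,g)$. The norms of $Y/\alpha$, $g$ and $Y/\alpha-g$ therefore concentrate, which gives $\|Y\|/\alpha=1+\oP(1)$ and $g^TY=\E g^TY+\oP(1)$. Also $\nabla f(Y)=\beta(g-Y/\alpha)$. Uniformly for $\|e\|\le\rho$,
\begin{align*}
\mathcal A(e)&\ge f(e)+\beta(Y/\alpha-g)^Te-\oP(1)\\
&\ge f(Y)+\beta(Y/\alpha-g)^TY+\tfrac12\|e-Y\|^2-\oP(1)\\
&=\mathcal A(Y)+\tfrac12\|e-Y\|^2-\oP(1).
\end{align*}
The last line uses $\beta(\alpha-\E g^TY)=B_0(\alpha-\E g^TY)_+$, which follows from \eqref{eq:system}. Since $\|Y\|\le\rho$ w.h.p., we get $e_g=Y+\oP(1)$ and $\|e_g\|=\alpha+\oP(1)$. As $e_g$ is bounded, we may average over $g$.
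\end{proof}

\subsection{From the penalty to interpolation}

Let $W$ have i.i.d.\ entries of either type. By \eqref{eq:quad} and Theorem~\ref{thm:smin},
\begin{equation}\label{eq:A}
\smin(A)=\sqrt{p/n}-1+\oP(1).
\end{equation}
Let $\tilde A=A+\oP(1)$ be any random matrix, and let $\hat e\in\ker\tilde A$ satisfy \eqref{eq:apriori}. Decompose $-\nabla f(\hat e)=\tilde A^T\lambda+\zeta$ with $\zeta\in\ker\tilde A$. Then $\|\zeta\|\le1$, and $\|\lambda\|\le B_0$ w.h.p.\ by \eqref{eq:A}. For $B\ge B_0$ and $\rho\ge2$, minimality of $e_W$ and strong convexity give
\[
f(\hat e)+\oP(1)\ge f(e_W)+B\|\tilde Ae_W\|\ge f(e_W)+\lambda^T\tilde Ae_W\ge f(\hat e)-\zeta^T(e_W-\hat e)+\tfrac12\|e_W-\hat e\|^2.
\]
Hence
\begin{equation}\label{eq:stab}
\tfrac12\|e_W-\hat e\|^2\le\zeta^T(e_W-\hat e)+\oP(1).
\end{equation}

\begin{lemma}[One layer]\label{lem:layer}
Let $(Q,S)$ be independent of $(W,a_*)$, with $S\succeq0$ and $\|S\|\le C$ w.h.p., and put $P=I-QQ^T$. If $\hat e$ minimizes $f$ on $\ker\tilde A$, where $\tilde A=A+\oP(1)$, and satisfies \eqref{eq:apriori}, then
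\[
\hat e^TWSW^T\hat e=\alpha^2\,\frac{\Tr PS}{m}+\oP(1).
\]
\end{lemma}

\begin{proof}
Take $B=B_0$ and $\rho=\alpha+2$. Here $\zeta=0$, so $\hat e=e_W+\oP(1)$ by \eqref{eq:stab}. Since $Q^TW^T\hat e=\oP(1)$, we may replace $S$ by $\Gamma=PSP$. Now apply Lemma~\ref{lem:factor} given $(Q,S,a_*)$, and then Lemma~\ref{lem:scalar}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The claims about \eqref{eq:system} are in Lemma~\ref{lem:scalar}. We next check that Assumptions~\ref{ass}(ii) makes $r=C\sqrt d$ admissible.

Since $\phi$ is odd, permuting or negating rows of $W_L$ does the same to the columns of $\Phi$. The projection $P$ onto $\ker\Phi$ therefore has mean a multiple of the identity, and the multiple is at least $1-n/p$. Hence $\|P\nabla\psi(a_0)\|\ge c\|\nabla\psi(a_0)\|$ with probability at least $c$. Optimality gives $P\nabla\psi(a_0)=P\nabla\psi(\hat a)$, so $\|\nabla\psi(a_0)\|=O(\sqrt d)$. By strong convexity, both $a_0$ and $0$ are then within $O(\sqrt d)$ of the minimizer of $\psi$. This proves admissibility.

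It remains to prove \eqref{eq:main}. If $\phi'(0)=0$ or $d\|\Sigma\|\to0$, then $R$ and $\tau$ are both $\oP(r^2/d)$, by Lemma~\ref{lem:lin} and the bound $n\kappa\le\|\Sigma\|(d-n)_+$. So assume $\phi'(0)\ne0$ and $\Sigma\succeq cI/d$. By Lemma~\ref{lem:lin}, we must show
\begin{equation}\label{eq:goal}
\hat e^TS_L\hat e=\alpha^2\,n\kappa\prod_{\ell=1}^{L-1}(1-n/d_\ell)_++\oP(1).
\end{equation}
Let $k=\min(d_0,\dots,d_{L-1})$. If $\lim n/k\ge1$, the right side is $\oP(1)$.

\subsection{Wide layers: $\lim n/k<1$}\label{app:wide}

Let $Z_\ell=XN_\ell^T$, let $P_\ell$ project onto $\ker Z_\ell$, and put $\theta_\ell=\Tr(P_\ell S_\ell)/d_\ell$. At layer $\ell$ we use Appendix~\ref{app:layer} with
\[
W=W_\ell,\qquad S=S_{\ell-1},\qquad Q=Z_{\ell-1}^T(Z_{\ell-1}Z_{\ell-1}^T)^{-1/2}.
\]
Then $Z_\ell=(Z_{\ell-1}Z_{\ell-1}^T)^{1/2}Q^TW^T$. By Lemma~\ref{lem:data}, \eqref{eq:A} and induction, $\smin(Z_\ell)\ge cn^{-3/8}$ w.h.p. In particular $Q$ is well defined, and $\ker A=\ker Z_\ell$.

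For $1\le\ell<L$, apply Lemma~\ref{lem:layer} to gradient descent from zero, with $\tilde A=A$, $r=2$ and a fresh ground truth $a\sim\N(0,I/d_\ell)$. The minimizer is $-P_\ell a/2$, and $4\alpha^2=1-n/d_\ell$ for this problem by Remark~\ref{rem:sgd}. Together with \eqref{eq:quad}, this gives
\[
\theta_\ell=a^TP_\ell S_\ell P_\ell a+\oP(1)=(1-n/d_\ell)\,\theta_{\ell-1}+\oP(1).
\]
Lemma~\ref{lem:data} starts the recursion at $\theta_0=n\kappa+\oP(1)$.

At the last layer, put $\tilde A=\phi'(0)^{-L}\sqrt{d_{L-1}/n}\,(Z_{L-1}Z_{L-1}^T)^{-1/2}\Phi$. Then $\ker\tilde A=\ker\Phi$, and $\|\tilde A-A\|=O_{\PP}(n^{3/8-1/2})$ by Lemma~\ref{lem:lin}. Lemma~\ref{lem:layer}, now with the actual mirror, gives $\hat e^TS_L\hat e=\alpha^2\theta_{L-1}+\oP(1)$. This is \eqref{eq:goal}.

\subsection{A narrow layer: $\lim n/k>1$}\label{app:narrow}

The range of $N_L^T$ lies in a $k$-dimensional subspace of $\R^d$ that is independent of the data. Apply Theorem~\ref{thm:smin} to the whitened projections of the samples onto it. W.h.p., $\|Xu\|\ge c\|u\|$ for all $u$ in this subspace. For $u=N_L^T\hat e$, Lemma~\ref{lem:lin} and $\Phi\hat e=0$ give $Xu=\oP(1)$. Hence $\hat e^TS_L\hat e=d\,u^T\Sigma u=\oP(1)$.

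\subsection{The boundary case: $\lim n/k=1$}\label{app:critical}

We discard a few samples to return to the wide case, and use sign symmetry to show that they do not matter.

Let $\Phi'$ consist of the first $n'=\lfloor(1-\varepsilon^5)n\rfloor$ rows of $\Phi$. For fixed $\varepsilon$, Appendix~\ref{app:wide} applied to these samples gives, at the last layer $W=W_L$,
\[
\ker\Phi'=\ker\tilde A,\qquad\tilde A=A+\oP(1),\qquad\theta_{L-1}\le C\varepsilon^5+\oP(1).
\]
These facts do not involve $\psi$. They remain true if $\varepsilon\to0$ slowly enough, which we now assume, with $\varepsilon^5n\to\infty$.

Fix a large constant $B$, take $\rho=2$, and write $e=e_W$ for the minimizer in \eqref{eq:pen}. Comparison with $\hat e$ gives $\|Ae\|\le1/B$ w.h.p., by \eqref{eq:apriori} and $f\ge0$. Let $U$ be the orthogonal complement of $\ker\Phi$ in $\ker\Phi'$, so $\dim U\le n-n'$. The vector $\zeta$ in \eqref{eq:stab} lies in $U$, because $\nabla f(\hat e)\perp\ker\Phi$. In particular $\zeta^T\hat e=0$. We will show that
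\begin{equation}\label{eq:zeta}
\zeta^Te\le C/B+\oP(1),\qquad\text{with $C$ independent of $B$.}
\end{equation}
This suffices. With $\Gamma=P_{L-1}S_{L-1}P_{L-1}$, Lemma~\ref{lem:factor} gives $\Gamma^{1/2}W^Te=\oP(1)$. Since $Q^TW^T\hat e=\oP(1)$, \eqref{eq:stab} and \eqref{eq:zeta} then give
\[
\hat e^TS_L\hat e=\|\Gamma^{1/2}W^T\hat e\|^2+\oP(1)\le C/B+\oP(1),
\]
and $B$ is arbitrary.

\smallskip\noindent\textbf{Step 1: locating the large coordinates.} Condition on everything except $W$. Let $\bar e=\E_We$, and let $J$ index its $\lceil\varepsilon p\rceil$ largest coordinates in absolute value. Then $\bar e_j^2\le4/(\varepsilon p)$ outside $J$.

For a unit vector $w$, apply Lemma~\ref{lem:swap}(a) to $f$ and to $f+t\,w^T(\cdot)$ with $t$ small. By \eqref{eq:pert}, $\PP(|w^T(e-\bar e)|>\eta)\le8\exp(-c(\eta)p)$. The subgaussian variable $w^TWw'$ obeys a bound of the same form for unit $w,w'$. Nets for all spheres supported on at most $|J|$ coordinates have total size $\exp(o(p))$. So there is a sequence $\eta_p\to0$ such that, w.h.p.,
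\[
\|W\|\le C,\qquad\|(e-\bar e)_K\|\le\eta_p,\qquad\|W_{K\times K'}\|\le\eta_p\qquad\text{for all }|K|,|K'|\le|J|.
\]
Call such a matrix $W$ \emph{good}. Since $e_{-W}=e_W$, the matrix $-W$ is then good as well. For good $W$ we have $\|e_K\|\le\eta_p+2\sqrt\varepsilon=o(1)$ whenever $K\subset J^c$ and $|K|\le\varepsilon^2p$.

\smallskip\noindent\textbf{Step 2: the coordinates outside $J$.} Let $U_0\subset\R^{J^c}$ be the orthogonal complement of $\ker\Phi_{J^c}$ in $\ker\Phi'_{J^c}$, where subscripts select columns. We claim that the projection of $e_{J^c}$ onto $U_0$ is $\oP(1)$.

Let $\omega=(D,D')$ be a uniformly random pair of diagonal sign matrices. Form $W^\omega$ from the row blocks $DW_{J^c}$ and $W_JD'$. It has the law of $W$, and its space $U_0$ is $DU_0$. Write $e^\omega$ for its minimizer. Fix $W$, a unit vector $w\in U_0$ and $\eta>0$, and let
\[
\Omega=\{\omega:\ W^\omega\text{ is good and }(Dw)^Te^\omega_{J^c}>\eta\}.
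\]
On $-\Omega$ the matrix is good and the same inner product is below $-\eta$.

Suppose $W^\omega$ and $W^{\tilde\omega}$ are good, and $\omega,\tilde\omega$ differ in at most $\varepsilon^2p$ signs. The two matrices differ only in that many rows of $J^c$ and that many columns of the block $J$. By Step 1, $(W^\omega-W^{\tilde\omega})^T$ maps both minimizers to vectors of norm $o(1)$. The two objectives thus differ by $o(1)$ at both minimizers, and strong convexity gives $e^\omega-e^{\tilde\omega}=o(1)$. The flipped coordinates of these vectors have norm $o(1)$, so the two inner products also differ by $o(1)$.

It follows that $\Omega$ and $-\Omega$ are at Hamming distance more than $\varepsilon^2p$ for large $p$. So $\Omega$ has measure at most $\exp(-c\varepsilon^4p)$. The sphere of $U_0$ has a $\frac12$-net of size at most $5^{n-n'}\le\exp(C\varepsilon^5p)$, and a union bound proves the claim.

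\smallskip\noindent\textbf{Step 3: the coordinates in $J$.} Since $|J|=o(p)$, Theorem~\ref{thm:smin} shows that $\Lambda=(A_{J^c}A_{J^c}^T)^{-1}$ has bounded norm w.h.p. Let $\zeta_0$ be the projection of $\zeta_{J^c}$ onto $\ker\Phi'_{J^c}=\ker\tilde A_{J^c}$. It lies in $U_0$, because $\zeta\perp\ker\Phi$. From $\tilde A\zeta=0$ we get $\zeta_{J^c}=\zeta_0-A_{J^c}^T\Lambda A_J\zeta_J+\oP(1)$. Also $A_{J^c}e_{J^c}=Ae-A_Je_J$ and $e_J=\bar e_J+\oP(1)$. Therefore
\[
\zeta^Te=\zeta_0^Te_{J^c}+\zeta_J^T\big(I+A_J^T\Lambda A_J\big)\bar e_J+O(1/B)+\oP(1).
\]
The first term is $\oP(1)$ by Step 2. The columns of $A_J$ are independent of one another and of $\Lambda$. By \eqref{eq:quad}, given a bounded $\Lambda$, each of the $o(p)$ coordinates of $A_J^T\Lambda A_J\bar e_J-(\Tr\Lambda/n')\,\bar e_J$ has second moment $O(1/p)$. So the second term is at most $C\|P_U\bar e_J\|+\oP(1)$, where $P_U$ projects onto $U$ and $\bar e_J$ is extended by zeros.

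Finally, the law of $U$ is invariant under signed permutations of the coordinates. Hence $\E_W\|P_U\bar e_J\|^2\le4(n-n')/p\to0$. This proves \eqref{eq:zeta}, and with it Theorem~\ref{thm:main}. \qed

\end{document}
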